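# Sparse GCA and the Price of Collinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse generalized correlation analysis (GCA), which contains sparse canonical correlation analysis, looks for sparse linear combinations that are correlated across several datasets. Existing guarantees for polynomial-time methods treat the conditioning of each dataset as a constant. We study how the required sample size grows when it is not. Let $s$ be the sparsity, $p$ the dimension and $\kappa$ the largest variance inflation factor within a dataset. Exhaustive search needs of order $s\log p$ observations for every $\kappa$, while generalized Fantope projection can need of order $\kappa^2$. We give a power method, started from estimated columns of the precision matrix, that estimates the leading $r$ loading tuples from $\kappa s^2$ observations up to logarithmic factors. We then prove a matching lower bound of low-degree type. For every $\omega>0$ and every polynomial relation between $\kappa$ and $s$, a sample of size $\kappa^{1-\omega}s^2$ is too small for any sum of functions of $(\log p)^{1+\gamma}$ variables to detect the correlation, where $\gamma>0$ is a constant. This holds even if the within-dataset covariances are revealed.

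## 1 Introduction

Studies in genomics and imaging often record several sets of variables on the same subjects. The variables within one set tend to be highly redundant, and the variation shared with the other sets need not be the dominant variation within any of them. Canonical correlation analysis (CCA) and its extensions to $k$ datasets [20] address this by normalizing with the within-dataset covariances.

Let $X=(X_{\{1\}}^\top,\dots,X_{\{k\}}^\top)^\top\sim N_p(0,\Sigma)$, and let $\Sigma_0$ be the block diagonal matrix of the $k$ within-dataset covariances. Gao and Ma [11] define the loading matrix $A\in\mathbb R^{p\times r}$ of *generalized correlation analysis* (GCA) as a solution to

$$
\underset{L}{\text{maximize}}\ \ \operatorname{Tr}(L^\top\Sigma L)\qquad\text{subject to}\quad L^\top\Sigma_0L=I_r. \tag{1}
$$

When $A$ has at most $s$ nonzero rows, they estimate it in polynomial time from $n\gtrsim s^2\log p$ observations. Their method is a convex relaxation, generalized Fantope projection, followed by thresholded gradient descent.

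That theory assumes that the eigenvalues of $\Sigma_0$ lie between two positive constants. The normalization in (1) then changes variances only by bounded factors. The following example shows what happens when it matters more.

**Example 1.1.** Let $k=2$ and $0<\delta<1$. Dataset $i$ contains the two variables $Y_i\pm\delta Z_i$, together with independent standard normal variables. Here $Y_1,Y_2,Z_1,Z_2$ are jointly standard normal, and their only nonzero correlation is $\operatorname{corr}(Z_1,Z_2)=1/2$. The largest variance inflation factor is $\kappa=(1+\delta^2)^2/(4\delta^2)$. The canonical correlation is $1/2$, but every cross-covariance is $O(1/\kappa)$.

For $r=1$, generalized Fantope projection estimates $AA^\top$ by minimizing $-\operatorname{Tr}(\widehat\Sigma F)+\rho\sum_{i,j}|F_{ij}|$, where $\rho\asymp\sqrt{\log p/n}$. Every feasible $F$ has $\operatorname{Tr}(\widehat\Sigma F)\le2$. Comparison with the feasible point $e_1e_1^\top/\widehat\Sigma_{11}$ gives $\|\widehat F\|_{\rm F}\le1/\rho+1/\widehat\Sigma_{11}$. Since $\|AA^\top\|_{\rm F}\asymp\kappa$, the relative error tends to one if $\kappa\to\infty$ and $n=o(\kappa^2\log p)$.

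This example is easy to repair by hand, because its near dependencies involve pairs of variables. In general they can be numerous, overlapping and hard to find. We ask how much of the factor $\kappa^2$ is due to the relaxation, and how much any efficient method has to pay.

### 1.1 Main contributions

First, we give a polynomial-time estimator that needs $\kappa s^2$ observations up to logarithmic factors (Theorem 4.1). It handles any fixed number of loading tuples under an eigengap condition. It needs neither knowledge of $\Sigma_0$, nor sparsity of $\Sigma_0^{-1}$, nor a bound on the largest eigenvalue of $\Sigma_0$.

Second, we show that the product $\kappa s^2$ is sharp in the low-degree framework, up to a factor $\kappa^{\omega}$ with $\omega$ arbitrarily small (Theorem 4.4). The bound holds for every polynomial relation between $\kappa$ and $s$, and already for two datasets with one canonical pair.

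Without computational constraints, collinearity costs nothing (Proposition 4.2). The exponent of $\kappa$ is therefore zero for exhaustive search, one for our algorithm and our lower bound, and at least two for generalized Fantope projection.

### 1.2 Related works

Minimax rates and efficient procedures for sparse CCA were obtained in [6, 9, 10], and for the leading sparse generalized eigenvector in [27]. The guarantees of these efficient procedures require well-conditioned covariances. Gao, Ma and Zhou [10] derived the $s^2$ barrier from the planted clique hypothesis, and Laha and Mukherjee [23] gave low-degree evidence for it. These lower bounds concern bounded $\kappa$.

Conditioning has received more attention in sparse regression. The hardness results of [24, 30] concern algorithms with sparse outputs. For unrestricted outputs, [4, 19] give low-degree evidence for a quadratic barrier in the sparsity, by planting one near dependency. Algorithms that avoid the condition number are known for structured covariances [18, 19] and for random supports [5]. None of these results determines the exponent of $\kappa$ in sparse CCA.

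Our proofs use several existing ideas. The inner solver is the $p$-norm online algorithm [12]. The outer loop is an inexact power method [13], related to alternating penalized regression [25], and restarting from every coordinate has been used in sparse PCA [21]. Precision adjustment for sparse CCA appears in [6], and approximate precision columns without sparsity appear in [16]. The hard instances draw on planted non-expanding subgraphs [2] and on indexing by partial assignments [1]. Their analysis splits a second moment according to the overlap of two planted solutions, as in [3].

### 1.3 Organization of the paper

Section 2 introduces the measure of collinearity. Section 3 describes the algorithm, and Section 4 states the upper and lower bounds. The proofs are in the appendices.

### 1.4 Notation

We write $[m]=\{1,\dots,m\}$, and $\|v\|_q$ for the $\ell_q$ norm. The symbols $\langle u,v\rangle=u^\top\Sigma_0v$ and $\|v\|=\langle v,v\rangle^{1/2}$ refer to the geometry of $\Sigma_0$. For a $p\times p$ matrix $M$, $(M)_0$ is its block diagonal part.

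The operator $\Gamma=\Sigma_0^{-1}\Sigma$ is self-adjoint for $\langle\cdot,\cdot\rangle$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. Its leading $r$-dimensional eigenspace is $\mathcal A=\operatorname{Col}(A)$. We let $\Pi$ be the orthogonal projection onto $\mathcal A$, and $\Pi^\perp=I-\Pi$. We assume $p\ge3$. The constant $C$ may change from line to line.

## 2 Collinearity within Datasets

Let $R_j^2$ be the squared multiple correlation of variable $j$ with the other variables of its own dataset. The largest *variance inflation factor* is

$$
\kappa(\Sigma)=\max_j\frac1{1-R_j^2}=\max_j\ \Sigma_{jj}(\Sigma_0^{-1})_{jj}.
$$

It does not depend on the units of measurement. It is at most the reciprocal of the smallest eigenvalue of the within-dataset correlation matrices.

Suppose that $\kappa(\Sigma)\le\kappa$. With probability $0.99$, the first $C\log p$ observations estimate all variances within a factor of two. We use them to rescale the variables so that $\Sigma_{jj}\in[1/4,1]$. After replacing $\kappa$ by $4\kappa$, we then have

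$$
\Sigma_{jj}\le1,\qquad(\Sigma_0^{-1})_{jj}\le\kappa\qquad\text{for all }j. \tag{2}
$$

The algorithm is described under (2). Its output is scaled back at the end, which does not change the loss used below.

**Lemma 2.1.** *Under (2), every vector $b$ with at most $s$ nonzero entries satisfies*

$$
\|b\|\le\|b\|_1\le s\|b\|_\infty,\qquad\|b\|_\infty\le\sqrt\kappa\,\|b\|.
$$

*Moreover, $\lambda_1\le k$.*

## 3 Power Iteration with Precision Seeds

### 3.1 Motivation

Let $r=1$, and let $a$ be the loading vector. The power method repeats the map $g\mapsto\Gamma g$. When $p\gg n$, the vector $\Gamma g$ cannot in general be estimated. A weaker task is feasible. From about $\mu^{-2}$ observations, whatever the conditioning, one can find $h$ such that

$$
\|\Sigma_0h-\Sigma g\|_\infty\le\mu
$$

and $\|h\|$ is not much larger than $\|\Gamma g\|$. The display implies that $\langle a,h\rangle$ differs from $\lambda_1\langle a,g\rangle$ by at most $\mu s\|a\|_\infty$. The norm bound controls the other directions. The iteration therefore works if the initial overlap with $a$ is well above $\mu s\|a\|_\infty$.

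Now start from $\Sigma_0^{-1}e_j/\sqrt\kappa$, where $j$ is the largest coordinate of $a$. This vector has norm at most one, and its overlap with $a$ has size $\|a\|_\infty/\sqrt\kappa$. The unknown factor $\|a\|_\infty$ cancels from the comparison, which leaves the condition $\mu\ll1/(s\sqrt\kappa)$. This is the source of the sample size $\kappa s^2$.

### 3.2 Algorithm

Put $q=2\log p$ and $\psi(\theta)=\frac12\|\theta\|_q^2$. One routine computes both the power steps and the starting vectors.

> **Algorithm 1. Approximate solution of $\Sigma_0h=z$.**
>
> **Input:** a vector $g$, for the call $\mathrm{Step}(g)$ with target $z=\Sigma g$; or an index $j$, for the call $\mathrm{Seed}(j)$ with target $z=e_j/\sqrt\kappa$.
>
> **Tuning parameters:** $\eta$, $m$, $m'$.
>
> 1. Set $\theta_0=0$. For $i=1,\dots,m$, take a new observation $X$ and set $h_i=\eta\nabla\psi(\theta_{i-1})$ and $\theta_i=\theta_{i-1}+z_i-(XX^\top)_0h_i$. Here $z_i=XX^\top g$ for Step and $z_i=z$ for Seed.
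> 2. Set $\bar h=m^{-1}\sum_ih_i$.
>
> **Output:** the average $h$ of $m'$ independent copies of $\bar h$.

A *batch* is a set of $mm'$ unused observations. Each numbered line of Algorithm 2 takes a new batch, and all calls within that line share it.

> **Algorithm 2. Seeded power iteration for sparse GCA.**
>
> Start with a matrix $G$ that has no columns, and carry out $r$ stages. Each stage starts with an empty pool of candidates and runs the following rounds for $t=1,\dots,4J$.
>
> 1. Replace every column $g$ of $G$ by $\mathrm{Step}(g)$.
> 2. Replace every candidate $g$ by $\mathrm{Step}(g)$. If $t\le J$, then add $\mathrm{Seed}(1),\dots,\mathrm{Seed}(p)$ to the pool.
> 3. In the inner product given by $\widehat\Sigma_0$, orthonormalize $G$, orthogonalize each candidate against $G$, and normalize it. Discard candidates of length zero.
> 4. If $t=3J$, keep only a candidate that maximizes $g^\top\widehat\Sigma g$.
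>
> At the end of the stage, append the remaining candidate to $G$.
>
> **Output:** $\widehat A=G$, or zero if some operation is undefined.

The columns already found continue to be updated, and seeds are introduced at several times. Both features serve the case $r>1$, where the overlap of a new seed can be much smaller than the error in the earlier columns.

## 4 Theoretical Results

**Parameter space.** Fix $r$, $\Delta>0$ and $\bar\lambda\ge1$. Let $\mathcal F(s,\kappa)$ consist of the positive definite matrices $\Sigma$ such that

1. $A$ has at most $s$ nonzero rows;
2. $\kappa(\Sigma)\le\kappa$;
3. $\lambda_r-\lambda_{r+1}\ge\Delta$ and $\lambda_1\le\bar\lambda$.

The last inequality is automatic with $\bar\lambda=k$. If the spectra of $\Sigma$ and $\Sigma_0$ lie in $[1/\nu,\nu]$, as in [11], one can take $\kappa=\bar\lambda=\nu^2$. The data are $n$ independent draws from $N_p(0,\Sigma)$.

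**Matrix distance.** We use the prediction loss, which compares the estimated and true variates on a new subject:

$$
\operatorname{loss}(A,\widehat A)=\min_{O^\top O=I_r}\|\Sigma_0^{1/2}(\widehat AO-A)\|_{\rm F}.
$$

### 4.1 Main results

**Theorem 4.1.** *There is a constant $C$, depending only on $r,\Delta,\bar\lambda$, with the following property. Let $\varepsilon\in(0,1)$ and*

$$
n\ \ge\ C\varepsilon^{-10}\,\kappa s^2\,\log^3p\ \log^3(e\kappa s/\varepsilon).
$$

*For every $\Sigma\in\mathcal F(s,\kappa)$, Algorithm 2 with the tuning parameters in (5) satisfies $\operatorname{loss}(A,\widehat A)\le\varepsilon$ with probability at least $0.9$. It takes $O(np^2\log(e\kappa s/\varepsilon))$ elementary operations.*

We have not optimized the powers of $\varepsilon$ or of the logarithms. For bounded spectra, the estimator of [11] has a better dependence on $\varepsilon$. The output of Algorithm 2 need not be sparse.

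For comparison, we record a standard bound for exhaustive search.

**Proposition 4.2.** *Let $\widehat A$ solve the sample version of (1) over matrices with at most $s$ nonzero rows. If $n\ge C\varepsilon^{-4}s\log(ep/s)$, then $\operatorname{loss}(A,\widehat A)\le\varepsilon$ with probability at least $0.9$, for every $\kappa$ and every $\Sigma\in\mathcal F(s,\kappa)$.*

**Outline of proof.** To prove Theorem 4.1, we first show that the columns already found stay close to $\mathcal A$. We then construct, backwards in time, vectors $b_t\in\mathcal A$ that are exactly orthogonal to those columns. Orthogonalization does not change inner products with $b_t$. The seed introduced at the time and coordinate where a rescaled $b_t$ is largest has an overlap that dominates all later errors.

### 4.2 Analysis of the inner solver

**Proposition 4.3.** *Assume (2) and $\lambda_1\le\bar\lambda$. Put $\sigma=\bar\lambda\|g\|$ for $\mathrm{Step}(g)$ and $\sigma=1$ for $\mathrm{Seed}(j)$. There are absolute constants $C_0,C_1$ such that the following holds for $\tau\in(0,1/2]$ and $\pi\in(0,1)$. If*

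$$
\eta=\frac{\tau^2}{C_0q^3},\qquad m\ge\frac{C_1q^3\kappa s^2}{\pi\tau^6},\qquad m'\ge\frac{C_1}{\pi\tau^4},
$$

*then, with probability at least $1-\pi$,*

$$
\|\Sigma_0h-z\|_\infty\le\frac{\tau^2\sigma}{s\sqrt\kappa},\qquad\|h\|^2\le\|\Sigma_0^{-1}z\|^2+12\tau^2\sigma^2. \tag{3}
$$

### 4.3 A lower bound for local statistics

We test between two priors on $\Sigma$. Write $\mathbb Q$ and $\mathbb P$ for the resulting null and alternative laws.

A statistic is *$D$-local* if it is a sum $\sum_{|S|\le D}T_S$ over sets $S$ of variables. Each $T_S\in L^2(\mathbb Q)$ may be an arbitrary function of all $n$ observations on $S$ and of the population matrix $(\Sigma_0)_{SS}$. This is coordinate degree [15, 22], with variables as coordinates. The class contains every polynomial of degree at most $D/2$ in the data and the entries of $\Sigma_0$.

Our priors are factor models, and we prove the bound for a larger class. For each variable in $S$, the function $T_S$ may also use its factor loadings, its realized idiosyncratic noise, and all realized factors in its block (see Appendix C). The statistic is thus given the independent Gaussian coordinates behind the data, and does not have to whiten them itself.

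**Theorem 4.4.** *Let $k=2$, $r=1$, $\Delta=1/2$ and $\bar\lambda=2$. For every $\omega\in(0,1)$ there are $\gamma,C>0$ with the following property. For all large $\kappa$ and all $s\in[\kappa^\omega,\kappa^{1/\omega}]$, there are a dimension $p\le\exp\{(\log\kappa)^C\}$ and two priors such that:*

1. *under the null prior, the datasets are independent and $\kappa(\Sigma)\le\kappa$;*
2. *under the alternative prior, $\Sigma\in\mathcal F(s,\kappa)$, and the only nonzero canonical correlation is $1/2$;*
3. *if $n\le\kappa^{1-\omega}s^2$ and $D\le(\log p)^{1+\gamma}$, then every $D$-local statistic $T$ satisfies*

$$
|\mathbb E_{\mathbb P}T-\mathbb E_{\mathbb Q}T|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}T}.
$$

*The term $o(1)$ tends to zero as $\kappa\to\infty$, uniformly in $s$, $n$ and $T$.*

In these dimensions, Theorem 4.1 needs $\kappa^{1+o(1)}s^2$ observations. The two theorems therefore agree in both exponents. Appending independent scalar datasets extends the lower bound to every fixed $k\ge2$.

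**Remark 4.5.** Testing is no harder than estimation here. Suppose that an estimator based on half of the sample returns $\widehat a$ with loss at most $1/2$. Under the alternative, $\widehat a^\top\Sigma\widehat a/\widehat a^\top\Sigma_0\widehat a\ge\frac34\cdot\frac32+\frac14\cdot\frac12=\frac54$. Under the null this ratio equals one for every nonzero vector. The other half of the sample estimates the ratio consistently.

**Remark 4.6.** Theorem 4.4 is unconditional for local statistics. The low-degree heuristic [15] predicts from it that no polynomial-time algorithm solves this testing problem. We do not prove that prediction, and the heuristic fails in some other problems [14, 17]. Also, the hard instances have large leading eigenvalues in $\Sigma_0$, as $\mathcal F(s,\kappa)$ permits. The theorem makes no claim about classes that restrict those eigenvalues as well.

**Outline of proof.** Each variable is indexed by a source node of a layered network and by a guess for a small part of a secret key. Under the alternative, the variables with correct guesses nearly cancel at every layer. Each cancellation shrinks their combination by a factor $\delta$ and leaves a new random direction in a space $c$ times larger. After $L$ layers, the canonical variate is hidden in about $c^L$ dimensions. A second moment recursion shows that the cancellations remain locally invisible when $c\delta^4=1$. With this balance, idiosyncratic noise of variance about $c^{-L}$ does not expose the support, and so $\kappa\approx c^L$. Spreading the signal over many hidden copies of the network gives the factor $s^2$.

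## Appendix A. Proof of the Lemma in Section 2

Since $\|e_j\|\le1$, the triangle inequality gives $\|b\|\le\|b\|_1\le s\|b\|_\infty$. Next,

$$
|b_j|=|\langle\Sigma_0^{-1}e_j,b\rangle|\le(\Sigma_0^{-1})_{jj}^{1/2}\|b\|\le\sqrt\kappa\|b\|.
$$

Finally, the variance of a sum of $k$ variables is at most $k$ times the sum of their variances, so $\Sigma\preceq k\Sigma_0$. ∎

## Appendix B. Proof of Main Results

### B.1 Proof of Proposition 4.3

For $q\ge2$, the function $\psi$ satisfies the smoothness inequality [7]

$$
\psi(\theta+\zeta)\le\psi(\theta)+\nabla\psi(\theta)^\top\zeta+\tfrac{q-1}2\|\zeta\|_q^2. \tag{4}
$$

Let $h^*=\Sigma_0^{-1}z$. For both types of call, $\|h^*\|\le\sigma$. Put $\zeta_i=\theta_i-\theta_{i-1}$, and let $\mathbb E_{i-1}$ be expectation given the past. Then $\mathbb E_{i-1}\zeta_i=z-\Sigma_0h_i$.

Each coordinate of $(XX^\top)_0h_i$ is a product of two Gaussian variables with standard deviations at most $1$ and $\|h_i\|$. Each coordinate of $z_i$ is either such a product, with standard deviations at most $1$ and $\sigma$, or a constant bounded by $\sigma$. Gaussian moment bounds and $p^{2/q}=e$ give

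$$
\mathbb E_{i-1}\|\zeta_i\|_q^2\le\Big(\sum_j\mathbb E_{i-1}|\zeta_{ij}|^q\Big)^{2/q}\le Cq^2(\sigma^2+\|h_i\|^2).
$$

For large $C_0$, summing (4) yields

$$
\eta\,\mathbb E\psi(\theta_m)\le\sum_{i=1}^m\mathbb E\Big[\langle h^*,h_i\rangle-\|h_i\|^2+\tau^2(\sigma^2+\|h_i\|^2)\Big].
$$

Since $2\langle h^*,h_i\rangle\le\|h^*\|^2+\|h_i\|^2$, it follows that

$$
\frac\eta m\mathbb E\|\theta_m\|_q^2+\frac{1-2\tau^2}m\sum_i\mathbb E\|h_i\|^2\le\|h^*\|^2+2\tau^2\sigma^2.
$$

Consequently,

$$
\mathbb E\|\bar h\|^2\le\frac1m\sum_i\mathbb E\|h_i\|^2\le\|h^*\|^2+8\tau^2\sigma^2\le3\sigma^2,\qquad\mathbb E\|\theta_m/m\|_q^2\le\frac{2\sigma^2}{\eta m}.
$$

The vector $\theta_m-m(z-\Sigma_0\bar h)$ is the sum of the martingale differences $\zeta_i-\mathbb E_{i-1}\zeta_i$. By (4), its expected squared $\ell_q$ norm is at most $Cq^3m\sigma^2$. Hence

$$
\mathbb E\|\Sigma_0\bar h-z\|_\infty^2\le\frac{Cq^3\sigma^2}{\tau^2m}.
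$$

By convexity, the same bound holds for $h$. Markov's inequality gives the first part of (3) with probability at least $1-\pi/2$.

We also have $\|\mathbb Eh\|^2\le\|h^*\|^2+8\tau^2\sigma^2$ and $\mathbb E\|h-\mathbb Eh\|^2\le3\sigma^2/m'$. Thus $\|h-\mathbb Eh\|\le\tau^2\sigma$ with probability at least $1-\pi/2$. The triangle inequality gives the second part of (3). ∎

### B.2 Proof of Theorem 4.1

Constants in this proof depend only on $r,\Delta,\bar\lambda$. For a large constant $C_2$, take

$$
\tau=\frac\varepsilon{C_2},\qquad J=\Big\lceil\frac{4\bar\lambda}\Delta\log\frac{s\sqrt\kappa}\tau\Big\rceil,\qquad\pi=\frac1{C_2J}, \tag{5}
$$

with $\eta$ and the smallest $m,m'$ allowed by Proposition 4.3. The algorithm uses $O(J)$ batches and has at most $pJ$ candidates at a time. This gives the stated sample size and operation count.

**Events.** We require two properties.

First, in line 3, $|v^\top\widehat\Sigma_0v-\|v\|^2|\le\tau\|v\|^2$ on the span of $G$ and any one candidate. In line 4, each $g^\top\widehat\Sigma g$ has relative error at most $\tau$. There are $O(pJ^2)$ subspaces involved. Each has dimension at most $r$ and is determined before its batch is drawn. The variable $v^\top(XX^\top)_0v$ has sub-exponential norm $O(\|v\|^2)$. Bernstein's inequality, a net and a union bound [28] give this property with probability at least $0.99$.

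Second, (3) holds for the following calls in each stage: those on columns of $G$, those producing one distinguished candidate, and those on the survivor of line 4. The distinguished candidate is defined in Step (3). Its identity depends only on the trajectory of $G$ during the stage, which is independent of that stage's line 2 batches. Proposition 4.3 therefore applies conditionally to each of these $O(J)$ calls. Their total failure probability is at most $0.01$.

From now on we assume these properties and (2). By Lemma 2.1 and (3), if $\|g\|\le2$ and $h=\mathrm{Step}(g)$ is one of these calls, then

$$
|\langle b,h-\Gamma g\rangle|\le C\tau^2\kappa^{-1/2}\|b\|_\infty\le C\tau^2\|b\|\qquad(b\in\mathcal A). \tag{6}
$$

This gives the first inequality below. Subtracting $\|\Pi h\|^2$ from the norm bound in (3) gives the second:

$$
\|\Pi h-\Gamma\Pi g\|\le C\tau^2,\qquad\|\Pi^\perp h\|\le\lambda_{r+1}\|\Pi^\perp g\|+C\tau. \tag{7}
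$$

Fix a stage. Let $G_t$ and $g_t$ be the matrix and a candidate after round $t$. Let $H_t$ and $h_t$ be their values just before line 3. The Gram matrix of $[G_t,g_t]$ is $I+O(\tau)$, and

$$
\nu_tg_t=h_t-H_tu_t,\qquad0\le\nu_t\le(1+\tau)\|h_t\|,\qquad\|H_tu_t\|\le2\|h_t\| \tag{8}
$$

for a scalar $\nu_t$ and a coefficient vector $u_t$.

Put $x_t=\|\Sigma_0^{1/2}\Pi^\perp G_t\|_{\rm F}$. We assume inductively that $x_0=O(\tau)$ and that $G_0$ has Gram matrix $I+O(\tau)$. This is vacuous in the first stage. We prove the same properties for the enlarged matrix.

**Step (1): earlier columns stay close to $\mathcal A$.** By (7), the smallest singular value of $\Sigma_0^{1/2}H_t$ is at least $\lambda_r(1-x_{t-1})-C\tau$. Therefore

$$
x_t\le\frac{(1+C\tau)(\lambda_{r+1}x_{t-1}+C\tau)}{\lambda_r(1-x_{t-1})-C\tau}\le\Big(1-\frac\Delta{2\bar\lambda}\Big)x_{t-1}+C\tau,
$$

provided that $x_{t-1}$ and $\tau$ are small enough. By induction, $x_t=O(\tau)$ throughout the stage. In (8), we then have $\|u_t\|_2=O(1)$ and $\|\Pi^\perp H_tu_t\|=O(\tau)$.

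**Step (2): a constant overlap leads to convergence.** Put

$$
y_t=\|\Pi g_t\|,\qquad w_t=\|\Pi^\perp g_t\|/y_t,\qquad y_*=\Delta/(16\bar\lambda).
$$

Suppose that $w_{t-1}\le2/y_*$, which holds if $y_{t-1}\ge y_*$. Then $y_{t-1}$ is bounded below by a positive constant.

By Step (1) and approximate orthogonality, $\langle\Pi g_{t-1},\Pi G_{t-1}u_t\rangle=O(\tau)$. Hence $\|\Pi(g_{t-1}-G_{t-1}u_t)\|\ge y_{t-1}-C\tau$. Now (7) and (8) give

$$
\nu_ty_t\ge\lambda_ry_{t-1}-C\tau,\qquad\nu_t\|\Pi^\perp g_t\|\le\lambda_{r+1}\|\Pi^\perp g_{t-1}\|+C\tau.
$$

Thus $\nu_t>0$ and $w_t\le(1-\Delta/(2\bar\lambda))w_{t-1}+C\tau\le2/y_*$. It follows that $w_t=O(\tau)$ after $J$ or more rounds.

**Step (3): some candidate reaches a constant overlap.** Since $G$ has fewer than $r$ columns, there is a nonzero $b_{2J}\in\mathcal A$ orthogonal to $G_{2J}$. Put $\lambda_*=\lambda_{r+1}+\Delta/2$. For $t=2J,\dots,2$, define $b_{t-1}$ as the orthogonal projection of $\Gamma b_t/\lambda_*$ onto $\{b\in\mathcal A:b\perp G_{t-1}\}$.

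The vector $b_t$ is orthogonal to $H_t$. By (6), the inner product of $\Gamma b_t$ with each column of $G_{t-1}$ has size at most $C\tau^2\kappa^{-1/2}\|b_t\|_\infty$. The columns of $\Pi G_{t-1}$ are nearly orthonormal, so

$$
\|\lambda_*b_{t-1}-\Gamma b_t\|\le C\tau^2\kappa^{-1/2}\|b_t\|_\infty\le C\tau^2\|b_t\|. \tag{9}
$$

In particular, $\lambda_*\|b_{t-1}\|\ge(\lambda_*+\Delta/4)\|b_t\|$. By the choice of $J$,

$$
\|b_{t'}\|\le\frac\tau{s\sqrt\kappa}\|b_t\|\le\frac\tau{\sqrt\kappa}\|b_t\|_\infty\qquad\text{whenever }t'\ge t+J. \tag{10}
$$

Let $(t_0,j_0)$ maximize $|(b_t)_j|$ over $t\in[2J]$ and $j\in[p]$. By (10) and Lemma 2.1, $t_0\le J$. The distinguished candidate is $\mathrm{Seed}(j_0)$ from round $t_0$.

Put $\alpha=\kappa^{-1/2}\|b_{t_0}\|_\infty$. By (3), $|\langle b_{t_0},h_{t_0}\rangle|\ge(1-\tau^2)\alpha$ and $\|h_{t_0}\|\le2$. Hence (8) gives $|\langle b_{t_0},g_{t_0}\rangle|\ge\alpha/4$. For $t_0<t\le2J$, equations (6), (8) and (9), together with the maximality of $t_0$, give

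$$
\nu_t\langle b_t,g_t\rangle=\langle b_t,h_t\rangle=\lambda_*\langle b_{t-1},g_{t-1}\rangle+O(\tau^2\alpha).
$$

While $y_{t-1}<y_*$, equations (7) and (8) give $\nu_t\le\lambda_{r+1}+\bar\lambda y_*+C\tau\le\lambda_*-\Delta/4$. During this time the candidate is not discarded, and $|\langle b_t,g_t\rangle|\ge\alpha/4$ persists. At $t=t_0+J$, however, (10) bounds this inner product by $2\tau\alpha<\alpha/4$. So $y_t\ge y_*$ for some $t\le2J$.

**Step (4): selection.** By Steps (2) and (3), the distinguished candidate satisfies $g^\top\Sigma g\ge\lambda_r-C\tau$ at round $3J$. The survivor satisfies the same bound with a larger constant. Since

$$
g^\top\Sigma g\le\lambda_{r+1}+C\tau+\bar\lambda\|\Pi g\|^2,
$$

the survivor has $\|\Pi g\|\ge y_*$. Step (2) gives $\|\Pi^\perp g_{4J}\|=O(\tau)$, which completes the induction over stages.

At the end, $\Pi\widehat A=AU$ with $U^\top U=I_r+O(\tau)$. Replacing $U$ by its orthogonal polar factor shows that $\operatorname{loss}(A,\widehat A)=O(\tau)$. This is at most $\varepsilon$ for large $C_2$. ∎

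### B.3 Proof of Proposition 4.2

Put $\tau=\varepsilon^2/C$. Gaussian covariance concentration and a union bound over supports [28] give, with probability at least $0.9$,

$$
|v^\top(\widehat\Sigma-\Sigma)v|\le\tau v^\top\Sigma v\qquad\text{for all }s\text{-sparse }v.
$$

Summing over datasets gives the same inequality for $\widehat\Sigma_0$ and $\Sigma_0$.

Let $Q=\widehat A(\widehat A^\top\Sigma_0\widehat A)^{-1/2}$. Comparing $\widehat A$ with the feasible matrix $A(A^\top\widehat\Sigma_0A)^{-1/2}$ yields $\operatorname{Tr}(Q^\top\Sigma Q)\ge\sum_{i\le r}\lambda_i-O(\tau)$. Expansion in the eigenbasis of $\Gamma$ gives the usual curvature bound [29],

$$
\sum_{i\le r}\lambda_i-\operatorname{Tr}(Q^\top\Sigma Q)\ge\Delta\|\Sigma_0^{1/2}\Pi^\perp Q\|_{\rm F}^2.
$$

Since $\widehat A^\top\Sigma_0\widehat A=I_r+O(\tau)$, the loss is $O(\sqrt\tau)$. ∎

## Appendix C. Proof of Lower Bound

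Constants here depend only on $\omega$, and $\kappa$ is sufficiently large. Fix an integer $L\ge4$ with $L+5\ge14/\omega$. Set

$$
d=4L+12,\qquad c=\lfloor(\kappa/2)^{1/(L+5)}\rfloor,\qquad T_j=c^{j+4},\qquad\delta=c^{-1/4},\qquad f=c^{-2},
$$

$$
B=\lfloor s/(4T_0)\rfloor,\qquad M=cT_0B^2,\qquad\chi=d^L,\qquad\ell=\lceil\log c\rceil,
$$

$$
N=\ell^{3\chi+2},\qquad\theta=\ell^{-3},\qquad D=\ell^{3\chi}.
$$

Then $1\le B\le c^C$, and $B^2c^L\ge C^{-1}\kappa s^2c^{-13}\ge\kappa^{1-\omega}s^2$. A statistic may ignore observations, so it suffices to treat $n=B^2c^L$.

### C.1 The two priors

**Networks.** A network has $T_j$ nodes on level $j$, for $0\le j\le L$. Each node $i$ on level $0$, called a source, has an independent uniformly random set $V_i\subset[N]$ of size $\theta N$. Each node $\alpha$ on level $j\ge1$ has parents $\pi_1(\alpha),\dots,\pi_d(\alpha)$, drawn independently and uniformly from level $j-1$. We put $V_\alpha=\bigcap_aV_{\pi_a(\alpha)}$.

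Draw $B$ independent networks. We fix a realization at the end of the proof.

**Blocks of variables.** Let $\mathbb T$ be the unit circle in $\mathbb C$. A block over a network is specified by tables

$$
F_{\alpha,a}:\{0,1\}^{V_{\pi_a(\alpha)}}\to\mathbb T,
$$

one for each non-source node $\alpha$ and each $a\in[d]$. A key $K\in\{0,1\}^N$ defines linear maps $\mathsf F_j(K):\mathbb C^{T_{j-1}}\to\mathbb C^{T_j}$ by

$$
(\mathsf F_j(K)v)_\alpha=\sum_{a=1}^dF_{\alpha,a}\big(K|_{V_{\pi_a(\alpha)}}\big)\,v_{\pi_a(\alpha)}.
$$

For a source $i$ and $x\in\{0,1\}^{V_i}$, let

$$
\phi_{i,x}=d^{-L}T_L^{-1/2}\,\mathsf F_L(K)\cdots\mathsf F_1(K)e_i,
$$

where $K$ is any extension of $x$. The choice of extension does not matter, because $V_\alpha\subset V_i$ for every descendant $\alpha$ of $i$. Each map increases the $\ell_\infty$ norm by a factor of at most $d$, so $\|\phi_{i,x}\|_2\le1$.

Identify $\mathbb C^{T_L}$ with $\mathbb R^{2T_L}$. The block has $2T_L$ independent standard normal factors. For each $(i,x)$ it has two variables, with factor loadings $\phi_{i,x}$ and $\sqrt{-1}\,\phi_{i,x}$. Each variable also receives its own standard normal noise, multiplied by $c^{-(L+5)/2}$.

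A dataset consists of $M$ blocks over each of the $B$ networks, with separate tables, factors and noises. The two datasets use the same tables. Thus

$$
X_{\{1\}}=H^\top Z_1,\qquad X_{\{2\}}=H^\top Z_2,
$$

where $Z_1$ and $Z_2$ are standard normal vectors collecting all factors and noises. All variances are at most $2$, and $H^\top H\succeq c^{-(L+5)}I$. Hence $\kappa(\Sigma)\le2c^{L+5}\le\kappa$.

The dimension is $p=4BMT_02^{\theta N}$, so $\log p\asymp\ell^{3\chi-1}$. In particular, $D\ge(\log p)^{1+\gamma}$ for $\gamma=1/(3\chi)$.

**The null.** All table entries are independent and uniform on $\mathbb T$, and $Z_1,Z_2$ are independent.

**The alternative.** Fix a smooth radial probability density $\varphi$ on $\mathbb C$, supported in the unit disc. Put $\zeta=c^{-L}$ and $\varphi_\zeta(z)=\zeta^{-2}\varphi(z/\zeta)$. Define a density with respect to the uniform law on $\mathbb T^d$ by

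$$
h(y)=\varphi_\zeta(y_1+\dots+y_d-\delta)/Z_h,
$$

where $Z_h$ is the normalizing constant.

Draw a uniform key $K$ and independent uniform indices $m_1,\dots,m_B\in[M]$. Block $m_b$ over network $b$ is called active. Start from the null tables. In each active block, independently, draw uniform $u_\alpha\in\mathbb T$ for all nodes and $y_\alpha\sim h$ for all non-source nodes. Overwrite one entry of each table by

$$
F_{\alpha,a}\big(K|_{V_{\pi_a(\alpha)}}\big)=y_{\alpha,a}\,u_\alpha\,\overline{u_{\pi_a(\alpha)}}.
$$

Let $u^{(j)}$ collect the $u_\alpha$ on level $j$. Then $\|\mathsf F_j(K)u^{(j-1)}-\delta u^{(j)}\|_\infty\le\zeta$. Iterating gives

$$
\Big\|(d/\delta)^L\sum_iu_i\phi_{i,K|_{V_i}}-T_L^{-1/2}u^{(L)}\Big\|_2\le C\zeta\delta^{-L}=Cc^{-3L/4}.
$$

In the $b$th active block, give the two variables indexed by $(i,K|_{V_i})$ the coefficients $(d/\delta)^L(\operatorname{Re}u_i,\operatorname{Im}u_i)$. The noise in the resulting combination has variance $(d/\delta)^{2L}T_0c^{-L-5}\le Cc^{-L/2-1}$.

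Rescale this coefficient vector to a vector $a_b$ for which $w_b=Ha_b$ has unit Euclidean norm. Split $w_b$ into its factor and noise coordinates. Since $L\ge4$,

$$
\|w_b^{\rm fac}-T_L^{-1/2}u^{(L)}\|_2\le Cc^{-L/2-1},\qquad\|w_b^{\rm noise}\|_2^2\le Cc^{-L/2-1}. \tag{11}
$$

Finally, put $a_*=B^{-1/2}\sum_ba_b$ and $w=Ha_*$. Let $(Z_1,Z_2)$ be jointly normal with cross-covariance $\frac12ww^\top$. The cross-covariance of the datasets is then $\frac12(H^\top H)a_*a_*^\top(H^\top H)$.

There is one nonzero canonical correlation, equal to $1/2$, so $\lambda_1=3/2$ and $\lambda_2=1$. The loading vector $(a_*^\top,a_*^\top)^\top/\sqrt2$ has at most $4BT_0\le s$ nonzero entries. This proves parts 1 and 2 of Theorem 4.4.

### C.2 Three lemmas

Write $h(y)=\sum_{m\in\mathbb Z^d}\widehat h(m)\prod_ay_a^{m_a}$. Let $\|m\|_0$ count the nonzero entries of $m$, and put $m_+=\sum_am_a$.

**Lemma C.1.** *The Fourier coefficients satisfy*

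$$
\sum_{\|m\|_0\ge2}|\widehat h(m)|^2\|m\|_2^2f^{\|m\|_0-2}\le C,\qquad\sum_{m_+\ne0}|\widehat h(m)|^2\|m\|_2^2f^{\|m\|_0-1}\le C\delta^2.
$$

*Proof.* A uniform point on $\mathbb T$ has characteristic function $J_0(|\xi|)=O(|\xi|^{-1/2})$, where $J_0$ is the Bessel function. By Fourier inversion, a sum of $j\ge9$ independent such points has a radial density $p_j$ with bounded derivatives up to order two. Since $d$ is even, inversion also gives $p_d(0)>0$. Thus $Z_h=(p_d*\varphi_\zeta)(\delta)\to p_d(0)>0$.

For $j\le d-9$, the marginal of $h$ on $j$ coordinates is

$$
h_j(y)=Z_h^{-1}(p_{d-j}*\varphi_\zeta)(y_1+\dots+y_j-\delta).
$$

Let $h_j^0$ be the same expression with the shift $\delta$ removed. The angular gradients satisfy $\|\nabla h_j\|_\infty\le C$ and $\|\nabla(h_j-h_j^0)\|_\infty\le C\delta$. The function $h_j^0$ is invariant under a common rotation of its arguments, so its Fourier coefficients vanish when $m_+\ne0$. Parseval's identity proves both bounds for the terms with $\|m\|_0\le d-9$.

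Also, $\|\nabla h\|_\infty^2\le C\zeta^{-6}$. The remaining terms therefore contribute at most $C\zeta^{-6}f^{d-10}=Cc^{-2L-4}\le C\delta^2$ to either sum. ∎

We use two kinds of node sets, which we call *admissible*:

- $\mathcal R=\{\alpha:V_\alpha\subset W\}$, for $W\subset[N]$ with $|W|\le2N/3$;
- $\mathcal R$ consisting of a set $I$ of at most $D$ sources and all their descendants.

In both cases, a child of a member is a member. Given the earlier levels, membership of a non-source node is determined by its list of parents.

Let $\mathcal R_j$ be the part of $\mathcal R$ on level $j$. For $j\ge1$, let $q_j$ be the probability, given the earlier levels, that a node on level $j$ belongs to $\mathcal R$. A network is *good* if every admissible set satisfies $|\mathcal R_j|\le fT_j$ for $0\le j<L$ and $q_j\le f$ for $1\le j<L$.

**Lemma C.2.** *A network is good with probability at least $1-e^{-c/7}$.*

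*Proof.* For $U\subset[N]$, call a node $\alpha$ on level $j$ *$U$-poor* if $|V_\alpha\cap U|<(\theta/2)^{d^j}|U|$. Put

$$
N_j=\tfrac N3(\theta/2)^{\chi-d^j},\qquad\epsilon_j=(2d)^jc^{-3}.
$$

We show by induction that, for every $U$ with $|U|\ge N_j$, a node on level $j$ is $U$-poor with conditional probability at most $\epsilon_j/2$, and at most $\epsilon_jT_j$ nodes are $U$-poor.

For a source, the hypergeometric Chernoff bound gives probability at most $e^{-\theta N_0/8}$. This is below $\epsilon_0/2$, since $\theta N_0\asymp\ell^2$.

For a node on level $j\ge1$, reveal its parents in order. Put $U_0=U$ and $U_a=U_{a-1}\cap V_{\pi_a(\alpha)}$. Until the first time that $\pi_a(\alpha)$ is $U_{a-1}$-poor, we have $|U_a|\ge(\theta/2)^{ad^{j-1}}|U|$. For $a<d$, this is at least $N_{j-1}$. By the induction hypothesis, a poor parent occurs with probability at most $d\epsilon_{j-1}=\epsilon_j/2$. If none occurs, $\alpha$ is not $U$-poor.

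The nodes on one level are conditionally independent. The bound on their count therefore fails with probability at most $e^{-\epsilon_jT_j/6}\le e^{-c/6}$ for each $U$. There are $2^N=e^{o(c)}$ choices of $U$.

A node with $V_\alpha\subset W$ is $W^c$-poor, and $\epsilon_j\le f$. This handles the first kind of admissible set. For the second kind, $|I|\le\epsilon_0T_0$, and a later node is a member only if one of its parents is. The same induction applies, with a union bound over at most $(T_0+1)^D=e^{o(c)}$ choices of $I$. ∎

Let $\sigma_\alpha$ be independent uniform points on $\mathbb T$, independent of the network. For a non-source node, define

$$
\mathcal K_\alpha=\sum_{m:\ m_a=0\text{ if }\pi_a(\alpha)\notin\mathcal R}|\widehat h(m)|^2\prod_a\big(\sigma_{\pi_a(\alpha)}\overline{\sigma_\alpha}\big)^{m_a}. \tag{12}
$$

This is the inner product of a marginal of $h$ with one of its translates, so it is nonnegative. It equals one if no parent belongs to $\mathcal R$.

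**Lemma C.3.** *For an admissible set given by a nonrandom $W$ or $I$,*

$$
\mathbb E\bigg[\mathbf 1_{\rm good}\prod_\alpha\mathcal K_\alpha\ \exp\bigg(\frac1{cT_L}\Big|\sum_{\alpha\text{ on level }L}\sigma_\alpha\Big|^2\bigg)\bigg]\le1+\frac Cc.
$$

*The expectation is over the network and the $\sigma_\alpha$.*

*Proof.* Redefine $\mathcal R_L$ to be the whole last level, which does not affect (12). Put $f_L=1$ and $f_j=f$ for $j<L$. Define

$$
\Phi(\sigma)=(\sigma^l/l)_{l\ge1}\in\ell_2,\qquad\varrho_j=\Big\|\frac1{T_j}\sum_{\alpha\in\mathcal R_j}\Phi(\sigma_\alpha)\Big\|_2.
$$

Then $\|\Phi(\sigma)\|_2^2<2$. The exponent in the lemma is at most $\beta_LT_L\varrho_L^2$, where $\beta_L=1/c$.

We integrate out one level at a time, starting from level $L$. From the indicator of goodness we keep only the inequalities for the given $\mathcal R$.

**Step (1): one node.** Condition on all levels before $j$, including their $\sigma_\alpha$. Assume that $|\mathcal R_{j-1}|\le fT_{j-1}$ and, if $j<L$, that $q_j\le f$. Set $\mu(0)=1$ and

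$$
\mu(l)=\frac1{T_{j-1}}\sum_{\alpha\in\mathcal R_{j-1}}\sigma_\alpha^l\qquad(l\ne0).
$$

For $l\neq0$ we have $|\mu(l)|\le\min(f,|l|\varrho_{j-1})$. Averaging (12) over the independent parents of a node $\alpha$ on level $j$ gives

$$
\sum_m|\widehat h(m)|^2\,\overline{\sigma_\alpha}^{\,m_+}\prod_a\mu(m_a).
$$

Averaging next over $\sigma_\alpha$ retains the terms with $m_+=0$, and any nonzero such $m$ has $\|m\|_0\ge2$. Averaging against $\Phi(\sigma_\alpha)$ retains only terms with $m_+\ne0$. With $z=\mathbb E\mathcal K_\alpha$, Lemma C.1 gives

$$
|z-1|\le C\varrho_{j-1}^2\le Cf^2,\qquad\|\mathbb E[\mathcal K_\alpha\Phi(\sigma_\alpha)]\|_2\le C\delta^2\varrho_{j-1}. \tag{13}
$$

**Step (2): one level.** For each node on level $j$, tilt the joint law of its parents and $\sigma_\alpha$ by the density $\mathcal K_\alpha/z$. Write $\widetilde{\mathbb E}$ and $\widetilde{\mathbb P}$ for the tilted law. The vectors $Y_\alpha=\mathbf 1\{\alpha\in\mathcal R_j\}\Phi(\sigma_\alpha)$ remain independent and identically distributed.

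On $\{\alpha\notin\mathcal R_j\}$, we have $\mathcal K_\alpha=1$ and $\sigma_\alpha$ is uniform. Hence (13) gives $\|\widetilde{\mathbb E}Y_\alpha\|_2\le C\delta^2\varrho_{j-1}$. For $j<L$, it also gives $\widetilde{\mathbb P}(\alpha\in\mathcal R_j)=(z-1+q_j)/z\le Cf$. In all cases, $\widetilde{\mathbb E}\|Y_\alpha\|_2^2\le Cf_j$.

We use Bernstein's inequality in Hilbert space [26]. For independent centered vectors of norm at most $b$ and total second moment at most $v$, the norm of their sum exceeds $x$ with probability at most $2\exp\{-x^2/(2v+2bx/3)\}$.

Put $\Xi=\|T_j^{-1}\sum_\alpha(Y_\alpha-\widetilde{\mathbb E}Y_\alpha)\|_2$. On the event $E_j=\{|\mathcal R_j|\le f_jT_j\}$, we have $\Xi\le Cf_j$. Thus, for all $x>0$,

$$
\widetilde{\mathbb P}(E_j,\ \Xi>x)\le2\exp\{-T_jx^2/(Cf_j)\}.
$$

If $\beta_jf_j=o(1)$, integration of this tail gives $\widetilde{\mathbb E}[\mathbf 1_{E_j}e^{2\beta_jT_j\Xi^2}]\le1+C\beta_jf_j$.

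We have $\varrho_j^2\le C\delta^4\varrho_{j-1}^2+2\Xi^2$ and $z^{T_j}\le\exp(CT_j\varrho_{j-1}^2)$. Undoing the tilt, and using $T_j=cT_{j-1}$ and $c\delta^4=1$, we obtain the conditional bound

$$
\mathbb E\Big[\mathbf 1_{E_j}\prod_{\alpha\text{ on level }j}\mathcal K_\alpha\ e^{\beta_jT_j\varrho_j^2}\Big]\le(1+C\beta_jf_j)\,e^{\beta_{j-1}T_{j-1}\varrho_{j-1}^2},\qquad\beta_{j-1}=C(c+\beta_j).
$$

**Step (3): iteration.** Since $L$ is fixed, $\beta_j\le Cc$ for $j<L$. Thus $\beta_jf_j\le C/c$ on every level, including level $L$. On level $0$, condition on the sets $V_i$. The $\sigma_i$ are uniform and at most $fT_0$ of them contribute to $\varrho_0$. The same tail bound gives $\mathbb Ee^{\beta_0T_0\varrho_0^2}\le1+C/c$. Multiplying the $L+1$ factors proves the lemma. ∎

### C.3 Proof of Theorem 4.4

It remains to prove part 3.

**Step (1): a product structure.** Given the networks, group the random variables into *cells*.

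- Each block has one factor cell. It contains that block's factors in both datasets and all $n$ observations.
- Each block has a cell $(\alpha,x)$ for every node $\alpha$ on a level before $L$ and every $x\in\{0,1\}^{V_\alpha}$. It contains the entries at $x$ of the tables on all edges leaving $\alpha$. If $\alpha$ is a source, it also contains all noises of the variables indexed by $(\alpha,x)$.

The cells are independent under $\mathbb Q$.

A variable indexed by $(i,x)$ *reads* the factor cell of its block and the cells $(\alpha,x|_{V_\alpha})$, where $\alpha$ is $i$ or a descendant of $i$. These cells determine its observations, loadings and noise. Let $\mathcal H_D$ be the span of the functions in $L^2(\mathbb Q)$ that depend only on the cells read by some $D$ variables. It contains all $D$-local statistics, including the larger class described in Section 4.3.

Let $P_D$ be the orthogonal projection onto $\mathcal H_D$. For $T\in\mathcal H_D$, the Cauchy–Schwarz inequality gives

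$$
|\mathbb E_{\mathbb P}T-\mathbb E_{\mathbb Q}T|^2\le\Big(\Big\|P_D\frac{d\mathbb P}{d\mathbb Q}\Big\|_{L^2}^2-1\Big)\operatorname{Var}_{\mathbb Q}T. \tag{14}
$$

A *position* is a network together with either one of its nodes on a level before $L$ or the symbol "factor". A secret $\mathbf k=(K,m_1,\dots,m_B)$ selects one cell at each position. The law of this cell under $\mathbb Q$ does not depend on $\mathbf k$.

Given the secret, the likelihood ratio $\Lambda_{\mathbf k}$ is the following function of the selected cells:

$$
\Lambda=\mathbb E_u\bigg[\prod_{b,\alpha}h\Big(\big(F_{\alpha,a}u_{\pi_a(\alpha)}\overline{u_\alpha}\big)_{a\in[d]}\Big)\prod_{t=1}^n\mathcal M\big(w^\top Z_1^{(t)},w^\top Z_2^{(t)}\big)\bigg].
$$

Here $\mathcal M$ is the likelihood ratio of a standard normal pair with correlation $1/2$ against an independent pair. The vector $w$ is determined by $u$ and the selected table entries. It is well defined and satisfies (11) whenever the product of the densities $h$ is nonzero. The function $\Lambda$ is square integrable and is the same for every secret.

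**Step (2): orthogonal decomposition.** Let $\Lambda=\sum_S\Lambda^S$ be its Hoeffding decomposition [8], indexed by sets of positions. Thus $\Lambda^S$ depends only on the positions in $S$ and has mean zero in each of them. For a set $R$ of positions,

$$
\mathcal Z(R):=\sum_{S\subset R}\|\Lambda^S\|_{L^2}^2=\mathbb E[\Lambda(\mathsf C)\Lambda(\mathsf C')],
$$

where $\mathsf C$ and $\mathsf C'$ are null copies of the selected cells that agree on $R$ and are independent elsewhere.

The projection $P_D$ retains a component exactly when its cells are all read by some $D$ variables. Components on different sets of cells are orthogonal. Therefore $\mathbb E_{\mathbb Q}[P_D\Lambda_{\mathbf k}\,P_D\Lambda_{\mathbf k'}]$ is the sum of $\|\Lambda^S\|_{L^2}^2$ over the retained sets $S$ on which the two secrets select the same cells. In particular,

$$
\mathbb E_{\mathbb Q}[P_D\Lambda_{\mathbf k}\,P_D\Lambda_{\mathbf k'}]\le\min\Big\{\mathcal Z(R_{\mathbf k,\mathbf k'}),\ \sum_I\mathcal Z(R_I)\Big\}. \tag{15}
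$$

The sets in (15) are as follows.

- Put $\mathcal J=\{b:m_b=m_b'\}$ and $W=\{j:K_j=K_j'\}$. For each network in $\mathcal J$, the set $R_{\mathbf k,\mathbf k'}$ contains the factor position and the nodes with $V_\alpha\subset W$.
- The index $I$ ranges over sets of $D$ sources among the $BT_0$ sources of all networks. The set $R_I$ contains these sources, their descendants, and the factor positions of their networks.

Call two secrets *far* if $|\mathcal J|\le D$ and $|W|\le2N/3$. By Hoeffding's inequality and a union bound, two independent secrets fail to be far with probability at most

$$
e^{-N/18}+(B/M)^D. \tag{16}
$$

**Step (3): bounding $\mathcal Z$.** Let $R$ be some $R_I$, or $R_{\mathbf k,\mathbf k'}$ for a far pair. It meets a set $\mathcal J$ of at most $D$ networks, and its nodes in each of them come from an admissible set.

Write $u,w$ and $u',w'$ for the variables in the two copies of $\Lambda$, and put $\sigma_\alpha=u_\alpha\overline{u_\alpha'}$. Let $P$ be the projection onto the Gaussian coordinates shared by the copies, and put $\xi=w^\top Pw'$.

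Mehler's formula states that $\mathcal M(x,y)=\sum_{j\ge0}2^{-j}\mathsf h_j(x)\mathsf h_j(y)$, where the $\mathsf h_j$ are the orthonormal Hermite polynomials. Integrating the Gaussian variables therefore gives the factor

$$
(1-\xi^2/4)^{-n}\le e^{n\xi^2}.
$$

Let $S_b$ be the sum of the $\sigma_\alpha$ on level $L$ of network $b$. By (11),

$$
|\xi|\le\frac1B\sum_{b\in\mathcal J}\Big(\frac{|S_b|}{T_L}+Cc^{-L/2-1}\Big).
$$

Since $n=B^2c^L$, $|\mathcal J|\le D$ and $2D\le c^3$, it follows that

$$
n\xi^2\le\sum_{b\in\mathcal J}\frac{|S_b|^2}{cT_L}+\frac{CD^2}{c^2}.
$$

This bound does not involve the table entries, so we can integrate them node by node. For a network outside $\mathcal J$ the result is one. For a network in $\mathcal J$, orthogonality of characters gives the product of the kernels (12).

Let $\mathcal E$ be the event that all $B$ networks are good. The networks are independent, so Lemma C.3 gives

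$$
\mathbb E_{\rm networks}[\mathbf 1_{\mathcal E}\,\mathcal Z(R)]\le e^{CD^2/c^2}(1+C/c)^D=1+o(1). \tag{17}
$$

**Step (4): conclusion.** Average (15) over two independent secrets. Use its first bound for far pairs and its second bound for the others. By (16) and (17),

$$
\mathbb E_{\rm networks}\Big[\mathbf 1_{\mathcal E}\Big\|P_D\frac{d\mathbb P}{d\mathbb Q}\Big\|_{L^2}^2\Big]\le(1+o(1))\Big[1+(BT_0)^D\big(e^{-N/18}+(B/M)^D\big)\Big].
$$

We have $\log(BT_0)=O(\ell)$, $N=D\ell^2$ and $B^2T_0/M=1/c$. The right side is therefore $1+o(1)$.

By Lemma C.2, $\mathcal E$ has probability at least $1-Be^{-c/7}=1-o(1)$. Hence some realization of the networks satisfies $\|P_D(d\mathbb P/d\mathbb Q)\|_{L^2}^2\le1+o(1)$. Fix that realization in both priors. Inequality (14) completes the proof. ∎
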